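\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{definition}[proposition]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eo}{\mathbb{E}^{\circ}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\oW}{\overline{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cav}{\mathbf{Cav}}

\title{A Continuum of Rates for Approachability in Expectation\\ and for Repeated Games with Incomplete Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For every real number $\alpha\in(1/3,1)$ other than $1/2$, we construct a finite game with real vector payoffs in which the smallest distance that a player can guarantee between the \textsl{expected} average payoff and the negative orthant, after $n$ stages, is $n^{-\alpha+o(1)}$. The game has full monitoring if $\alpha>1/2$; otherwise observations are costly.

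The same order is obtained for the error term of a finite repeated game with incomplete information on one side. Together with classical bounds and examples, this determines all the exponents, not exceeding $1$, of this error term in games with real payoffs. They form the interval $[1/2,1]$ under full monitoring and the interval $[1/3,1]$ with signals.

Integer payoffs suffice when $\alpha$ is algebraic, and for $\log 2$ and $1/e$. No algorithm decides whether the exponent of a game with integer payoffs and full monitoring is rational.

\bigskip

\textsl{Key Words:} Repeated Games, Blackwell Approachability, Partial Monitoring, Incomplete Information, Error Term, Undecidability
\end{abstract}

\section*{Introduction}

Perchet \cite{Perchet} characterized the convex sets that are approachable, in the sense of Blackwell \cite{Blackwell}, by a player who only receives signals. The two halves of his proof deal with different quantities. Sufficiency bounds the expected distance from the average payoff to the target, while necessity bounds the distance from the expected average payoff to the target. The second quantity is the one needed in the application, which goes back to Kohlberg \cite{Kohlberg}, to games with incomplete information on one side. We ask at which speeds it can go to zero.

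For those games, this is the problem of the error term $v_n-\Cav(u)$. Aumann \& Maschler \cite{AM} proved that it is $O(n^{-1/2})$ under full monitoring. Zamir \cite{Zamir1} gave examples of orders $n^{-1/2}$, $\log n/n$ and $1/n$, and then an example with signals of order at least $n^{-1/3}$ \cite{Zamir2}. Mertens \cite{Mertens} proved that $n^{-1/3}$ is the worst order, up to a logarithmic factor. For games whose non-revealing value vanishes identically, Sandomirskiy \cite{Sand2} gave nearly complementary conditions for the orders $1/n$ and $n^{-1/2}$. He obtained slower rates with infinitely many states \cite{Sand1}.

Neighboring theories suggest that a finite game should have a simple exponent. The discounted value of a finite stochastic game is a Puiseux series (Bewley \& Kohlberg \cite{BK}). The regret in a finite game with partial monitoring has one of four orders (Bart\'ok et al.\ \cite{Bartok}). For Rustichini's regret, Lattimore \cite{Lattimore} found a finite game with exponent $4/7$, but his continuum of exponents for the usual regret uses infinitely many outcomes.

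\medskip

We show that, for finite games with real payoffs, the classical upper bounds are the only restrictions on an exponent in $[0,1]$ (Theorem \ref{main} and Corollary \ref{spectrum}). With integer payoffs, the exponent can be any algebraic number in the same range, it can be transcendental, and its rationality is undecidable (Proposition \ref{undec}).

The proof makes the martingale of beliefs carry out a computation. The informed player must reveal information slowly, in a way that makes probability leak towards new beliefs. Convexity forces each new belief to encode the next step of the computation, which compares the exponent of his gain with $\alpha$, one binary digit at a time.

Several ingredients are borrowed. Beliefs and splittings are used as in \cite{AM}. Costly observation is the label efficient monitoring of Cesa-Bianchi, Lugosi \& Stoltz \cite{CLS}. Enforcing arithmetic operations through payoffs is familiar from the complexity of equilibria \cite{DGP}, and so is the simulation of machines by piecewise affine maps \cite{KCG}.

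\section{Approachability in expectation}

Let $I$, $J$ and $K$ be finite sets. At each stage Player 1 chooses $i\in I$, Player 2 chooses $j\in J$, and the payoff is $\rho(i,j)=(\rho^k(i,j))_{k\in K}\in\mathbb{R}^K$. Player 1 remembers his actions and receives a signal that depends on $(i,j)$. Player 2 observes actions and signals. We denote by $\overline\rho_n$ the average payoff of the first $n$ stages and by $C=\mathbb{R}_-^K$ the target. Define
\[
\delta_n=\inf_\sigma\sup_\tau\ d_C\big(\E_{\sigma,\tau}[\overline\rho_n]\big),
\]
where $\sigma$ and $\tau$ are strategies of Player 1 and Player 2. A sequence \textsl{has exponent} $\alpha$ if it is equal to $n^{-\alpha+o(1)}$.

The same data define a zero-sum game with incomplete information. A state $k$ is drawn according to $p\in\Delta(K)$ and told to Player 2 only, who maximizes $\E[\overline\rho_n^k]$. Let $v_n(p)$ be its value, and $V_n=nv_n$.

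\begin{lemma}\label{basic}
We have $\max_p v_n(p)^+\le\delta_n\le\sqrt{|K|}\,\max_p v_n(p)^+$ and $V_{m+n}\le V_m+V_n$.
\end{lemma}
\textbf{Proof.} By the minmax theorem, $\min_\sigma\max_{k,\tau}\E[\overline\rho_n^k]=\max_pv_n(p)$, which gives the first claim. For the second, Player 1 plays optimally for $m$ stages, forgets the past, and plays optimally for $n$ stages. $\hfill\Box$

\subsection{Monitoring structures and generators}

The game has \textsl{full monitoring} if the signal is $j$. It has \textsl{costly observation} if Player 1 decides at each stage whether to observe: if he does, he sees $j$ and a fixed price is added to every coordinate of the payoff; otherwise he sees nothing.

The next definition describes how $\alpha$ is supplied to the game.

\begin{definition}
A \textsl{piece} is a set defined by finitely many weak polynomial inequalities with rational coefficients. A \textsl{generator} of $\alpha\in[0,1]$ consists of a finite union $\mathcal R$ of pieces and of a sequence $(\omega_l)_{l\ge0}$ in some cube $[0,1]^{e}$, such that for every $l$:
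\begin{itemize}
\item[i)] $\omega_{l+1}$ is the only point with $(\omega_l,\omega_{l+1})\in\mathcal R$;
\item[ii)] the first two coordinates satisfy $\omega_l[1]\le\alpha\le\omega_l[2]\le\omega_l[1]+2^{-l}$.
\end{itemize}
The generator is \textsl{rational} if all the $\omega_l$ have rational coordinates.
\end{definition}
Every $\alpha$ has a generator, namely the constant sequence $(\alpha,\alpha)$.

\subsection{Main results}

\begin{theorem}\label{main}
Let $\alpha\in(1/3,1)$, $\alpha\ne1/2$. There exist a finite game with real payoffs and a rational prior $p$ such that
\[
\delta_n=n^{-\alpha+o(1)}\quad\mathrm{and}\quad v_n(p)=n^{-\alpha+o(1)}.
\]
The game has full monitoring if $\alpha>1/2$ and costly observation if $\alpha<1/2$. If $\alpha$ has a rational generator, the payoffs can be taken to be integers.
\end{theorem}

\begin{proposition}\label{undec}
\begin{enumerate}
\item The algebraic numbers in $[0,1]$, and the numbers $\log2$ and $1/e$, have rational generators.
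\item Consider finite games with integer payoffs and full monitoring for which $\delta_n$ has an exponent. No algorithm decides whether this exponent is $3/4$, and no algorithm decides whether it is rational. The same holds for $v_n(p)-\lim_m v_m(p)$, with $p$ rational.
\end{enumerate}
\end{proposition}

\section{An auxiliary game with incomplete information}

Let $\kappa=0$ if $\alpha>1/2$ and $\kappa=1$ otherwise. This is the price of an observation; if $\kappa=0$, Player 1 always observes. The letter $c$ denotes positive constants that may change from line to line.

\subsection{Modes, tests and polynomial constraints}

The states are the vertices $0,Re_1,\dots,Re_N$ of a simplex $\Delta\subset\mathbb{R}_+^N$. Thus the state is a vector $\bk$, and a belief is identified with its mean $q\in\Delta$.

An action $j$ of Player 2 consists of a \textsl{mode} and of values for finitely many variables attached to this mode, each in a finite set. Every mode has a \textsl{reward}, which is a function of $j$, and finitely many \textsl{tests} $\varphi(\bk,j)$. Besides deciding whether to observe, Player 1 selects a subset of all the tests. The payoff is
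\[
\kappa\,\mathbf 1\{\text{observation}\}+\text{reward}(j)-M\sum\varphi(\bk,j),
\]
where the sum is over the selected tests that belong to the mode of $j$. The integer $M$ will be fixed in Lemma \ref{apriori}.

Fix a strategy of Player 2, a history of Player 1 with belief $q$, and a mode that has positive probability at the next stage. Let $\Eo$ be the expectation given this history and this mode, and let $q^j$ be the belief after seeing $j$. Define the penalty, the variance and the gain by
\[
P=\sum_\varphi(\Eo\varphi)^+,\qquad h=\Eo|q^j-q|^2,\qquad G=\Eo[\text{reward}]-MP.
\]
To \textsl{impose} $\Eo X\le\Eo X'$ means to make $X-X'$ a test. An equality counts as two inequalities.

Player 1 \textsl{audits at rate $\lambda$} if he selects the tests with $\Eo\varphi>0$ and observes independently with probability $\lambda$ (with $\lambda=1$ if $\kappa=0$). Number the stages from $0$, and let $q_t,P_t,h_t,G_t$ correspond to stage $t$ and to its random mode. The expected payoff of stage $t$ is then $\E G_t+\kappa\lambda$. The beliefs form a martingale and
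\begin{equation}\label{var}
\E|q_{t+1}-q_t|^2=\lambda\,\E h_t,\qquad\text{hence}\qquad\sum_t\E h_t\le c/\lambda.
\end{equation}
At any history with belief $q$ and $m$ stages left, Player 1 can stop auditing and hold the remaining total payoff to $V_m(q)$.

\medskip

Let $\mm(q)=q[l_1]\cdots q[l_e]$ be a monomial. To \textsl{estimate} it in a mode, put $\eta_0=1$, attach variables $\eta_t\in\{0,R^t\}$ to the mode, and impose
\[
\Eo\eta_t=\Eo\big[\eta_{t-1}\bk[l_t]\big],\qquad 1\le t\le e.
\]
The estimate is $\widehat\mm=\Eo\eta_e$. A polynomial inequality in $q$ is imposed by replacing each monomial with its estimate.

Suppose that Player 2 uses a single mode and draws the $\eta_t$ independently of everything else, with means $q[l_1]\cdots q[l_t]$. We then say that he \textsl{computes honestly}. In that case the tests above have expectation zero and $\widehat\mm=\mm(q)$. In general we have the following bounds, where $q\vee\delta$ is the coordinatewise maximum.

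\begin{lemma}\label{est}
For every $\delta\in(0,1]$, with constants independent of $\delta$ and $M$:
\begin{itemize}
\item[a)] $|\widehat\mm-\mm(q)|\le c(P+\sqrt h)$, so every imposed polynomial inequality holds at $q$ up to an additive error $c(P+\sqrt h)$;
\item[b)] $\widehat\mm\le c\big(\mm(q\vee\delta)+P+h/\delta\big)$;
\item[c)] if all the factors of $\mm(q)$ are at least $\delta$, then $\mm(q)\le c\big(\widehat\mm+P+h/\delta\big)$.
\end{itemize}
\end{lemma}
\textbf{Proof.} Put $z_t=\Eo\eta_t$. We have $\Eo[\eta_{t-1}\bk]=\Eo[\eta_{t-1}q^j]$ and $\Eo\eta_{t-1}^2\le cz_{t-1}$. The Cauchy--Schwarz inequality gives
\[
\big|z_t-z_{t-1}q[l_t]\big|\le P+c\sqrt{z_{t-1}h}\le P+\frac{\delta z_{t-1}}2+\frac{ch}\delta .
\]
Iterating the first bound gives a). Iterating the second gives b) and c). $\hfill\Box$

\subsection{The game}

\textbf{Parameters.} Choose a rational $a$ such that
\[
b:=(1-\kappa a)/2<a<\alpha.
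\]
This is possible since $\alpha>1/2$ if $\kappa=0$, and $\alpha>1/3$ if $\kappa=1$. Choose a rational $\zeta>0$ with
\[
100\,\zeta\le\min\{a-b,\ \alpha-a,\ 1-(1+\kappa)\alpha\},
\]
and put $\mu=\zeta/1000$. Note that $1/4<b\le1/2$ and $2b\ge\alpha+100\zeta$. Choose a rational $\beta_0$ with $\beta_0\le\alpha\le\beta_0+\mu$, and put
\[
\vartheta=\frac{\beta_0}{2b+22\mu}\in(1/2,1).
\]
Let $L$ be an integer such that $La$, $Lb$, $L\mu$ and $L\beta_0$ are integers and $L\beta_0\ge1/\mu$. Fix a generator of $\alpha$ and drop its first terms, so that $\omega_l[2]-\omega_l[1]\le\mu2^{-l}$.

\medskip

\textbf{Coordinates.} The coordinates of a belief are:
\begin{itemize}
\item scalars $y,\ x,\ \tilde x,\ \oW$ and two pairs $(f_0,\tilde f_0)$, $(f_1,\tilde f_1)$;
\item the \textsl{current data} $\xi=(W,Z,1+r,1+\beta,1+\omega)\in\mathbb{R}_+^D$, where $1$ is added to each coordinate of $\omega$, and the \textsl{next data} $\xi'=(W',Z',1+r',1+\beta',1+\omega')$;
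\item two \textsl{locks} $\Lambda_\iota=(A_\iota,B_\iota,\tilde B_\iota)\in\mathbb{R}_+\times\mathbb{R}_+^D\times\mathbb{R}_+$, for $\iota\in\{0,1\}$.
\end{itemize}
Let $N$ be their number, $R_0=4D+2$ and $R=NR_0$, so that $[0,R_0]^N\subset\Delta$. The prior $p$ has all its coordinates equal to $1$.

For $\eta\in\mathbb{R}^D$, consider the linear form $\Phi_\eta(A,B,\tilde B)=\tilde B-2\langle\eta,B\rangle+A|\eta|^2$. It satisfies
\begin{equation}\label{lock}
A\,\Phi_\eta=(A\tilde B-|B|^2)+|B-A\eta|^2 .
\end{equation}
We will also use four monomials:
\[
g=x^{L\beta_0}Z,\qquad \ell=x^{La}W^{80},\qquad s=x^{L(b-40\kappa\mu)}W^{10}\oW^{40\kappa},\qquad \underline s=x^{L(b+11\mu)}.
\]

\textbf{Modes.} The \textsl{safe} mode has reward $0$ and only imposes $\Eo\bk[y]\ge1$.

A \textsl{working} mode is specified by a parity $\iota\in\{0,1\}$, a digit $d\in\{0,1\}$, a piece of $\mathcal R$ and a type. Write $X\asymp X'$ for the two inequalities $X\le2X'$ and $X'\le2X$. Every working mode imposes:
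\begin{itemize}
\item[(W1)] $y=0$, \ $\tilde x=x^2$, \ $\tilde f_\iota=f_\iota^2$.
\item[(W2)] $W\le1$, \ $W\oW\asymp x^{L\mu}$, \ $W'^2\asymp W$, \ $Z\asymp Z'W'^d$, \ $W\le2Z$, \ $W'\le2Z'$.
\item[(W3)] With an additive tolerance $W$ in each inequality: $0\le r\le1$, \ $r'=2r-d$, \ $\beta'=\beta$, \ $\omega[1]\le\beta\le\omega[2]$, and $(\omega,\omega')$ belongs to the piece.
\item[(W4)] $A\tilde B\ge|B|^2$ for both locks, and
\[
A_\iota\le2W^{20},\quad\Phi_{\xi'}(\Lambda_\iota)\le2W^{20}W'^{20},\quad A_{1-\iota}\ge\tfrac12,\quad|B_{1-\iota}-A_{1-\iota}\xi|^2\le\tfrac{W^4}{100}.
\]
\end{itemize}
There are three types.
\begin{itemize}
\item An \textsl{idle} mode estimates $\ell$. Its reward is minus the last variable of this estimate, so its expected reward is $-\widehat\ell$.
\item An \textsl{active} mode has reward $0$ and a variable $\chi\in\{-1,1\}$. It imposes $\Eo\chi=0$, and that $\widehat s$ and $\widehat{\underline s}$ are at most $\Eo\big[\chi\,\bk[f_\iota]\big]$.
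\item An \textsl{initial} mode has all the tests of an active mode. It also imposes $W\asymp x^{L\mu}$ and, with tolerance $W$, $\omega=\omega_0$ and $\beta=\beta_0+\mu r$. Its reward is the last variable of an estimate of $g$, so its expected reward is $\widehat g$.
\end{itemize}
The game is finite. The only data that may be irrational are the coordinates of $\omega_0$. Hence, for a rational generator, a multiple of the payoff is integer valued.

\medskip

In words, Player 2 announces a horizon $\nu=x^{-L}$ and collects $g$ per stage in an initial mode. To avoid the loss $\ell$, he must make $f_\iota$ diffuse with steps of size $s$. Since $\tilde f_\iota$ is also a martingale, the belief cannot remain on the parabola $\tilde f_\iota=f_\iota^2$, so probability leaks to the other parity. The lock $\Lambda_\iota$ then forces the new current data to be the old next data. Each such step checks one more digit of the exponent of $g$.

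\begin{lemma}\label{apriori}
The integer $M$ can be chosen so that the following holds for every $\delta\in(0,1]$. In every mode, with $\widehat\ell:=0$ outside the idle modes,
\begin{equation}\label{G1}
G\le c\big(h^\vartheta+h/\delta+\delta^{1/\mu}\big)-P-\widehat\ell .
\end{equation}
Outside the initial modes $G\le0$, and in an initial mode
\begin{equation}\label{G2}
\underline s\le c(P+\sqrt h),\qquad G\le c\big(x^{L\beta_0}(Z\vee\delta)+h/\delta+\delta^{1/\mu}\big).
\end{equation}
Moreover, $V_m(q)\le c\,m^{1-a-\zeta}$ for all $m$ and $q$.
\end{lemma}
\textbf{Proof.} In an active or initial mode, put $h^f=\Eo(q^j[f_\iota]-f_\iota)^2\le h$. We have $\Eo[\chi\bk[f_\iota]]=f_\iota\Eo\chi+\Eo[\chi(q^j[f_\iota]-f_\iota)]$, so
\begin{equation}\label{speed}
\max\{\widehat s,\widehat{\underline s}\}\le cP+\sqrt{h^f}.
\end{equation}
With Lemma \ref{est}\,a), this gives the first part of (\ref{G2}). Since $P$ is bounded and $2\vartheta>1$, it follows that $x^{L\beta_0}=\underline s^{2\vartheta}\le c(P+h^\vartheta)$. Lemma \ref{est}\,b) and $L\beta_0\ge1/\mu$ give
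\[
\widehat g\le c\big(x^{L\beta_0}(Z\vee\delta)+\delta^{1/\mu}+P+h/\delta\big).
\]
None of these constants depends on $M$, so (\ref{G1}) and (\ref{G2}) hold for $M$ large. In the other modes, $G=-\widehat\ell-MP$.

Let Player 1 audit at rate $\lambda=m^{-\kappa(a+\zeta)}$ and take $\delta=m^{-\mu}$. By (\ref{var}), (\ref{G1}) and Jensen's inequality,
\[
V_m(q)\le\kappa\lambda m+c\big(m(\lambda m)^{-\vartheta}+m^\mu/\lambda+1\big).
\]
We conclude because $\lambda m\ge m^{2b-\zeta}$, \ $(2b-\zeta)\vartheta\ge\beta_0-\zeta-22\mu\ge a+\zeta$, and $\mu+\kappa(a+\zeta)\le1-a-\zeta$. $\hfill\Box$

\section{Proofs of the main results}

By Lemma \ref{basic}, Theorem \ref{main} follows from the two inequalities
\[
V_n(p)\ge n^{1-\alpha-o(1)}\qquad\text{and}\qquad\max_qV_n(q)\le n^{1-\alpha+o(1)}.
\]

\subsection{Proof of Theorem \ref{main}: lower bound}

Fix a small $\eps>0$ and define $\nu$ by $n=\nu^{1-\eps}$. Constants in this subsection may depend on $\eps$.

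\medskip

\textbf{Levels.} Let $r_0=(\alpha-\beta_0)/\mu$, and choose digits $d_l$ such that $r_{l+1}=2r_l-d_l$ remains in $[0,1]$. Put
\[
w_l=\mu2^{-l},\qquad W_l=\nu^{-w_l},\qquad\xi_l=(W_l,\,W_l^{r_l},\,1+r_l,\,1+\alpha,\,1+\omega_l),
\]
\[
\ell_l=\nu^{-a}W_l^{80},\qquad s_l^2=\nu^{-1}W_l^{20}\ell_l^{-\kappa},\qquad n_l=\lceil\nu^{1-\eps/2}\ell_l^{\kappa}\rceil,
\]
and $\Lambda^{(l)}=(1,\xi_l,|\xi_l|^2+W_l^{20})$. Level $l$ has parity $\iota=l\bmod2$, digit $d_l$, and a piece containing $(\omega_l,\omega_{l+1})$. A belief \textsl{enters level $l$} with
\[
y=0,\quad x=\nu^{-1/L},\quad\tilde x=x^2,\quad\oW=\nu^{-\mu}/W_l,\quad\xi=\xi_l,\quad\xi'=\xi_{l+1},
\]
\[
\Lambda_{1-\iota}=\Lambda^{(l)},\qquad\Lambda_\iota=W_l^{20}\Lambda^{(l+1)},\qquad(f_\iota,\tilde f_\iota)=(1/2,1/4).
\]
The other pair is $(f,f^2/2)$ for some $f\in[1/4,3/4]$, with $f=1/2$ at level $0$. At such a belief (W1)--(W4) hold, $\ell=\ell_l$ and $s=s_l$. At level $0$ the initial constraints also hold, and $g=\nu^{-\alpha}$.

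\medskip

\textbf{Strategy.} We let Player 1 see some of the private lotteries of Player 2, which can only help him. Before the play, Player 2 publicly splits $p$. With probability $1/(2R_0)$ the belief enters level $0$. Otherwise it is a point of $[1/2,2]^N$ with $y\ge1$, and he uses the safe mode forever, which guarantees $0$.

At level $l$ he uses the active mode of the level (the initial mode if $l=0$) and computes honestly. Let $q$ be the current belief, $f=f_\iota$, and
\[
\pi=\frac{8s(q)^2}{8s(q)^2+f^2}.
\]
At each stage he draws a label $*$, $+$ or $-$, with probabilities $\pi$, $(1-\pi)/2$, $(1-\pi)/2$, so that the conditional beliefs are as follows.
\begin{itemize}
\item The belief $q^*$ enters level $l+1$, with $(f_\iota,\tilde f_\iota)=(f,f^2/2)$.
\item The beliefs $q^\pm$ have $f_\iota=f\pm2s(q)$ and $\tilde f_\iota=f_\iota^2$. Their other coordinates are those of $(q-\pi q^*)/(1-\pi)$.
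\end{itemize}
These beliefs average to $q$, because $4s(q)^2(1-\pi)=\pi f^2/2$. The variable $\chi$ is the label if the label is $\pm$, and a fair coin otherwise. Thus $\Eo\chi=0$ and $\Eo[\chi\bk[f_\iota]]=2s(q)(1-\pi)$. The label is disclosed, and the belief is updated, exactly when Player 1 observes.

Fix $l^*$ such that $l^*\eps\ge1$ and $20w_{l^*-1}<\eps$. Player 2 \textsl{retires}, which means that he uses the idle mode of the current level forever and computes honestly, in three cases: after $n_l$ observations at level $l$; when $f_\iota$ leaves $[1/4,3/4]$; and on entering level $l^*$.

\medskip

\textbf{The strategy is well defined and passes all the tests.} We argue by induction on the number of observations at level $l$. As long as $s(q)\le2s_l$ we have $\pi\le cs_l^2$, so the sum of the probabilities $\pi$ over the level is at most
\[
cn_ls_l^2\le c\,\nu^{-\eps/2}W_l^{20}.
\]
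Hence every coordinate outside the pair $(f_\iota,\tilde f_\iota)$ moves by $o(W_l^{20})$, and $y,x,\tilde x$ do not move. In $q^*$, the lock $\Lambda_\iota$ is $W_l^{-20}$ times its entry value at level $l$. This lock therefore remains a multiple $1+o(1)$ of its entry value. Apart from $y$ and $\Lambda_\iota$, all the coordinates have entry values at least $W_l/c$; for $\oW$ they are at least $\nu^{-\mu}$, and $\oW$ is smaller in $q^*$. So all these coordinates are also multiplied by $1+o(1)$.

It follows that the beliefs remain in $[0,R_0]^N$ and that $s(q)\sim s_l$, $\ell(q)\sim\ell_l$. Constraint (W1) is preserved exactly. Constraints (W2), (W3) and the initial constraints hold thanks to their tolerances. As for (W4), the lock $\Lambda_{1-\iota}$ satisfies $A\tilde B-|B|^2\sim W_l^{20}$ and $|B-A\xi|=o(W_l^{20})$, while $\Phi_{\xi'}(\Lambda_\iota)\sim W_l^{20}W_{l+1}^{20}$ by (\ref{lock}). Finally $\underline s\le s(q)\le2s(q)(1-\pi)$. No test has a positive expectation.

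\medskip

\textbf{Payoff.} During level $l$, $f_\iota$ is a martingale with at most $n_l$ nonzero steps, each at most $cs_l$. By Azuma's inequality it leaves $[1/4,3/4]$ with probability at most $c\exp(-\nu^{\eps/2}/c)$. This event contributes $o(1)$ to the total payoff, and we disregard it.

Let $O$ be the number of observations. Given that level $0$ is entered, the expected total payoff against any strategy is at least
\begin{equation}\label{low}
\kappa\,\E O+\frac{n\nu^{-\alpha}}2\Big(1-\mathbb P(\text{leave the initial mode})\Big)-2\sum_{l\le l^*}n\ell_l\,\mathbb P(\text{retire at level }l).
\end{equation}

If $\kappa=0$, then $n_l>n$, and each level is left with probability at most $cns_l^2\le c\nu^{-\eps}$. So level $l^*$ is reached with probability at most $c/\nu$, and (\ref{low}) is at least $n\nu^{-\alpha}/4-c$.

If $\kappa=1$, level $0$ is left through the label $*$ with probability at most $cs_0^2\,\E O$. Level $l^*$ is reached with probability at most $cs_{l^*-1}^2\E O$. There are $n_l$ observations at level $l$ with probability at most $\E O/n_l$. Now $\nu^{-\alpha}\le\ell_0$, and
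\[
n\ell_0s_0^2\le\nu^{-\eps},\qquad n\ell_{l^*}s_{l^*-1}^2=\nu^{-\eps+20w_{l^*-1}},\qquad n\ell_l/n_l\le\nu^{-\eps/2}.
\]
These three quantities go to $0$, so the negative terms of (\ref{low}) are absorbed by $\E O$.

In both cases $V_n(p)\ge n^{1-\alpha/(1-\eps)}/c$ for $n$ large. Since $\eps$ is arbitrarily small, the lower bound is proved.

\subsection{Proof of Theorem \ref{main}: upper bound}

We work with sequences, and pass to subsequences freely.

\begin{definition}
Let $0<w\le\mu$ and $|\eps|\le3\mu$. A sequence of triples $(\nu,q,m)$ with $\nu\to\infty$ is \textsl{$(w,\eps)$-viable} if:
\begin{itemize}
\item[i)] $x^L=\nu^{-1+o(1)}$, \ $W=\nu^{-w+o(1)}$ and $m=\nu^{1-\eps+o(1)}$;
\item[ii)] $q$ satisfies (W1)--(W4), for a fixed working mode, up to an additive error $\nu^{-\zeta}$;
\item[iii)] for some $\gamma>0$, $V_m(q)\ge-m\,\nu^{-a-80w-\gamma}$.
\end{itemize}
\end{definition}
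By (W2), such a sequence has $W'=\nu^{-w/2+o(1)}$ and $\oW=\nu^{w-\mu+o(1)}$.

The next lemma is the core of the proof. It says that Player 2 cannot announce too short a horizon, and that he must carry out the next step of the computation unless the horizon he announces is too long.

\begin{lemma}\label{step}
If $(\nu,q,m)$ is $(w,\eps)$-viable, then $\eps\ge0$. If moreover $\eps\le8w$, then along a subsequence there is a $(w/2,\eps)$-viable sequence $(\nu,q^*,m^*)$ such that
\[
|\xi(q^*)-\xi'(q)|=o\big(W'(q)\big).
\]
\end{lemma}
\textbf{Proof.} Let $\iota$ be the parity of the mode in ii). We may take $\gamma$ arbitrarily small, and we assume $\gamma\le w/4$. Put
\[
\bar\ell=\nu^{-a-80w},\qquad\ell_\gamma=\bar\ell\,\nu^{-\gamma},\qquad\lambda=\ell_\gamma^{\,\kappa},\qquad\delta=\nu^{-2\mu},\qquad H=\lfloor m/2\rfloor.
\]
Let Player 2 play optimally in the $m$-stage game with prior $q_0=q$, and let Player 1 audit at rate $\lambda$. Let $T$ be uniform on $\{0,\dots,H-1\}$ and independent of the play. Every affine function of $q_T$ has its value at $q$ as expectation.

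\medskip

\textbf{Step 1: penalties and future losses are small.} Since $\lambda m\ge\nu^{2b-85\mu}$, (\ref{var}) gives $\E h_T\le\nu^{-2b+86\mu}$. Therefore
\[
\E\big[h_T^\vartheta+h_T/\delta+\delta^{1/\mu}\big]\le\nu^{-\beta_0+108\mu}+\nu^{-2b+88\mu}+\nu^{-2}=o(\ell_\gamma).
\]
Player 1 could stop auditing at any fixed date $t\le H$, so
\[
-m\ell_\gamma\le V_m(q)\le\E\sum_{t'<t}G_{t'}+\kappa\lambda t+\E V_{m-t}(q_t).
\]
Here $\kappa\lambda t\le m\ell_\gamma/2$. By Lemma \ref{apriori}, the positive part of $V_{m-t}$ is $o(m\ell_\gamma)$. Using (\ref{G1}), we get
\[
\E\sum_{t'<t}(P_{t'}+\widehat\ell_{t'})+\E V_{m-t}(q_t)^-\le3m\ell_\gamma,
\]
where $V^-$ is the negative part. In particular,
\begin{equation}\label{budget}
\E\big[P_T+\widehat\ell_T\big]\le7\ell_\gamma,\qquad\E V_{m-T}(q_T)^-\le3m\ell_\gamma.
\end{equation}

\textbf{Step 2: a good event.} Let $\mathcal G$ be the event that $P_T\le\nu^{-a+2\zeta}$, that $h_T\le\nu^{-2b+2\zeta}$, that the mode at date $T$ is a working mode, and that $x(q_T)\in[x(q)/2,2x(q)]$. We claim that
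\begin{equation}\label{good}
\mathbb P(\mathcal G)\ge1-\nu^{-\zeta/2}.
\end{equation}
By Markov's inequality, the first two conditions fail with probability at most $\nu^{-\zeta}$. When they hold, Lemma \ref{est}\,a) shows that $q_T$ satisfies the constraints of its mode up to $\nu^{-\zeta}$. If this mode is the safe one, then $y(q_T)\ge1/2$, which has probability at most $2y(q)\le2\nu^{-\zeta}$. Hence $|x^2-\tilde x|(q_T)\le\nu^{-\zeta}$ outside an event of probability $c\nu^{-\zeta}$, and
\[
\E\big(x(q_T)-x(q)\big)^2=\E\big[(x^2-\tilde x)(q_T)\big]-(x^2-\tilde x)(q)\le c\nu^{-\zeta}.
\]
Since $x(q)\ge\nu^{-\mu}$, Chebyshev's inequality gives (\ref{good}).

\medskip

\textbf{Step 3: probability leaks to the other parity.} Let $\mathcal G^*$ be the part of $\mathcal G$ on which the parity at date $T$ is $1-\iota$. On $\mathcal G^*$, (W4) gives $A_\iota(q_T)\ge1/3$. Hence
\begin{equation}\label{leakup}
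\mathbb P(\mathcal G^*)\le3A_\iota(q)\le\nu^{-20w+o(1)}.
\end{equation}
Let $\mathcal E$ be the part of $\mathcal G\setminus\mathcal G^*$ on which
\[
W(q_T)\le W(q)\log\nu,\qquad\oW(q_T)\le\oW(q)\log\nu,\qquad P_T+\widehat\ell_T\le\bar\ell\,\nu^{-\gamma/2}.
\]
By Markov's inequality and (\ref{budget})--(\ref{leakup}), $\mathbb P(\mathcal E)\to1$. On $\mathcal E$, the constraint $W\oW\asymp x^{L\mu}$ forces $W(q_T)=\nu^{-w+o(1)}$ and $\oW(q_T)=\nu^{w-\mu+o(1)}$, uniformly. So $x$, $W$ and $\oW$ are at least $\delta$, and
\[
\ell(q_T)=\bar\ell\,\nu^{o(1)},\qquad s(q_T)^2=\nu^{-1-20w+o(1)}\,\bar\ell^{-\kappa}.
\]
On $\mathcal E$ we also have $P_T+\widehat\ell_T+h_T/\delta=o(\ell(q_T))$. By Lemma \ref{est}\,c), the mode is not idle. Moreover $s(q_T)\ge\nu^{-b-11\mu}$, so $P_T+h_T/\delta=o(s(q_T))$. Lemma \ref{est}\,c) and (\ref{speed}) then give $h_T^f\ge s(q_T)^2/c$ on $\mathcal E$.

Write $f=f_\iota$, and define $h^f_t$ with this coordinate in all modes. The event $\mathcal E\cap\{T<H/2\}$ has probability at least $1/3$. By orthogonality of martingale increments,
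\begin{align*}
\E\big(f(q_T)-f(q)\big)^2&=\lambda\sum_{t<H}\mathbb P(T>t)\,\E h_t^f\\
&\ge\frac{\lambda H}3\,\E\big[h_T^f\mathbf 1\{T<H/2\}\big]\ \ge\ \nu^{-\eps-20w-\kappa\gamma-o(1)}.
\end{align*}
On the other hand, $|f^2-\tilde f_\iota|\le\nu^{-\zeta}$ at $q$, and at $q_T$ on $\mathcal G\setminus\mathcal G^*$. As in Step 2, the left-hand side is therefore at most $c\big(\mathbb P(\mathcal G^*)+\nu^{-\zeta/2}\big)$. Since $\eps+20w+\gamma<\zeta/2$, we obtain
\begin{equation}\label{leaklow}
\mathbb P(\mathcal G^*)\ge\nu^{-\eps-20w-\gamma-o(1)}.
\end{equation}
Comparing with (\ref{leakup}) gives $\eps\ge-\gamma$. As $\gamma$ is arbitrarily small, $\eps\ge0$.

\medskip

\textbf{Step 4: the lock transmits the data.} Assume now that $\eps\le8w$. Put $\eta=\xi'(q)$ and $\Phi=\Phi_\eta(\Lambda_\iota)$, which is a linear function of the belief. By (W4), $\Phi(q)\le\nu^{-30w+o(1)}$. On $\mathcal G$, whatever the parity, $A_\iota\tilde B_\iota\ge|B_\iota|^2-\nu^{-\zeta}$, so
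\[
\Phi(q_T)\ge2|\eta|\Big(\sqrt{A_\iota\tilde B_\iota}-|B_\iota|\Big)\ge-c\nu^{-\zeta/2}.
\]
With (\ref{good}), this gives $\E\Phi(q_T)^+\le\nu^{-30w+o(1)}$.

By Markov's inequality, a nonnegative variable exceeds $\nu^{\eps+20w+2\gamma}$ times its mean with a probability that is negligible compared to (\ref{leaklow}). Hence there is an outcome in $\mathcal G^*$ such that $q^*=q_T$ and $m^*=m-T$ satisfy
\begin{equation}\label{child}
\Phi(q^*)\le\nu^{-10w+\eps+2\gamma+o(1)},\qquad V_{m^*}(q^*)\ge-6m^*\nu^{-a-60w+\eps+\gamma}.
\end{equation}
Write $(A,B,\tilde B)$ for $\Lambda_\iota(q^*)$; then $A\ge1/2-\nu^{-\zeta}$. By (\ref{lock}) and (\ref{child}),
\[
|B/A-\eta|\le\nu^{-5w+\eps/2+\gamma+o(1)}+c\nu^{-\zeta/2}=o\big(W'(q)\big),
\]
because $5w-\eps/2-\gamma\ge3w/4$. The last inequality of (W4), at $q^*$, gives
\[
|\xi(q^*)-B/A|\le W(q^*)^2/4+c\nu^{-\zeta/2}.
\]
Since $W(q^*)\le1+\nu^{-\zeta}$, the first coordinate of these two inequalities shows that $W(q^*)\le2W'(q)$. Substituting back, we get $|\xi(q^*)-\eta|=o(W'(q))$. In particular $W(q^*)=\nu^{-w/2+o(1)}$.

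Along a subsequence the mode is fixed, and conditions i) and ii) hold for $(\nu,q^*,m^*)$. Condition iii) follows from (\ref{child}), since $60w-\eps-\gamma>40w$. $\hfill\Box$

\begin{lemma}\label{sound}
Let $(\nu,q,m)$ be $(\mu,\eps)$-viable with $\eps>0$. Suppose that $q$ also satisfies the polynomial constraints of an initial mode up to $\nu^{-\zeta}$, and that $Z=\nu^{-z+o(1)}$. Then $|\beta_0+z-\alpha|<\eps/4$.
\end{lemma}
\textbf{Proof.} Put $w_l=\mu2^{-l}$, and let $l^*$ be the first index such that $w_{l^*}<\eps/8$. Applying Lemma \ref{step} $l^*$ times, we get $(w_l,\eps)$-viable sequences of beliefs $q^{(l)}$ for $0\le l\le l^*$, with $q^{(0)}=q$. Pass to a subsequence along which all their coordinates converge and $Z(q^{(l)})=\nu^{-z_l+o(1)}$. By (W2), $0\le z_l\le w_l$.

Since $W(q^{(l)})\to0$, the limits satisfy (W3) exactly, and the limit of $\xi(q^{(l+1)})$ is that of $\xi'(q^{(l)})$. By induction, the limit of $\omega(q^{(l)})$ is $\omega_l$. The limit $\beta$ of $\beta(q^{(l)})$ does not depend on $l$, so $|\beta-\alpha|\le w_{l^*}$. The limits $r_l$ of $r(q^{(l)})$ lie in $[0,1]$ and satisfy $r_{l+1}=2r_l-d_l$, where $d_l$ is the digit of the mode of $q^{(l)}$. The initial constraints give $\beta=\beta_0+\mu r_0$.

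We have $Z'(q^{(l)})\ge W'(q^{(l)})/3$, so Lemma \ref{step} gives $Z(q^{(l+1)})\sim Z'(q^{(l)})$. Then (W2) yields $z_l=z_{l+1}+d_lw_{l+1}$. It follows that $z_l-r_lw_l$ does not depend on $l$, and so $|z-\mu r_0|\le w_{l^*}$. Therefore $|\beta_0+z-\alpha|\le2w_{l^*}<\eps/4$. $\hfill\Box$

\begin{lemma}\label{stage}
For every $\gamma\in(0,\mu)$ there is $m_0$ with the following property. If $m\ge m_0$ and $V_m(q)\ge0$, then at the belief $q$, for every behavior of Player 2 and in every mode,
\[
G\le m^{-\alpha+\gamma}+m^{3\zeta}h .
\]
\end{lemma}
\textbf{Proof.} Suppose that this fails along a sequence $m\to\infty$. Then $G>0$, so the mode is initial, and we may assume that it is fixed. Since $G$ is bounded, $h\le cm^{-3\zeta}$. Take $\delta=m^{-2\mu}$. From (\ref{G1}) we get $P+\sqrt h\le cm^{-3\zeta/2}$.

By (\ref{G2}),
\begin{equation}\label{biggain}
x^{L\beta_0}(Z\vee\delta)\ge m^{-\alpha+\gamma}/c .
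\end{equation}
Put $\nu=x^{-L}$. Then (\ref{biggain}) gives $\nu\le m^{5/4}$, and the first part of (\ref{G2}) gives $\nu\ge m^\zeta$. By Lemma \ref{est}\,a), $q$ satisfies all the polynomial constraints of the mode up to $\nu^{-\zeta}$. In particular $W=\nu^{-\mu+o(1)}$ and $Z>\delta$.

Along a subsequence, $Z=\nu^{-z+o(1)}$ with $0\le z\le\mu$, and $m=\nu^{1-\eps_0+o(1)}$ for some real $\eps_0<1$. By (\ref{biggain}),
\begin{equation}\label{contr}
\beta_0+z\le(\alpha-\gamma)(1-\eps_0).
\end{equation}
Since $\beta_0\ge\alpha-\mu$ and $\alpha>1/3$, this implies $\eps_0\le3\mu$.

If $\eps_0>0$, the sequence $(\nu,q,m)$ is $(\mu,\eps_0)$-viable. But (\ref{contr}) gives $\alpha-\beta_0-z>\eps_0/3$, which contradicts Lemma \ref{sound}.

If $\eps_0\le0$, take any $\eps>\eps_0$ with $|\eps|\le\mu$, and put $m'=\lfloor\nu^{1-\eps}\rfloor\le m$. By Lemmas \ref{basic} and \ref{apriori},
\[
0\le V_m(q)\le\lfloor m/m'\rfloor V_{m'}(q)+c\,m'^{\,1-a-\zeta}.
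\]
Hence $V_{m'}(q)\ge-m'\nu^{-a-\zeta/2}$, and $(\nu,q,m')$ is $(\mu,\eps)$-viable. If $\eps_0<0$, we can choose $\eps<0$, which contradicts Lemma \ref{step}. If $\eps_0=0$, we choose $\eps=\gamma$, and (\ref{contr}) contradicts Lemma \ref{sound}. $\hfill\Box$

\medskip

\textbf{End of the proof.} Fix $\gamma\in(0,\mu)$, a prior $q$ and an optimal strategy of Player 2 in the $n$-stage game. Player 1 audits at rate $\lambda=n^{-\kappa\alpha}$ until the first date $t$ at which $V_{n-t}(q_t)<0$ or $n-t<m_0$. From then on he plays optimally, and the remaining payoff is at most a constant. By Lemma \ref{stage} and (\ref{var}),
\[
V_n(q)\le\kappa\lambda n+\sum_{m\le n}m^{-\alpha+\gamma}+c\,n^{3\zeta+\kappa\alpha}+c\ \le\ c\,n^{1-\alpha+\gamma},
\]
because $3\zeta+\kappa\alpha\le1-\alpha$. The constant does not depend on $q$, and $\gamma$ is arbitrarily small. This proves Theorem \ref{main}. $\hfill\Box$

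\subsection{Proof of Proposition \ref{undec}}

\textbf{Generators.} A rational number is generated by a constant sequence. An irrational algebraic number is generated by bisection of a rational isolating interval. The half to keep is given by a sign of the minimal polynomial, which never vanishes at a rational point.

For $\log2$, put $S_l=\sum_{1\le t\le l}2^{-t}/t$ and take
\[
\omega_l=\big(S_l,\ S_l+2^{-l},\ 1/(l+1)\big).
\]
For $1/e$, take the partial sums of orders $2l+1$ and $2l+2$ of $\sum_t(-1)^t/t!$, together with $1/(2l+3)$. In both cases $\omega_{l+1}$ is a fixed rational function of $\omega_l$.

\medskip

\textbf{Undecidability.} It is undecidable whether a two-counter machine started with empty counters halts \cite{Minsky}. Encode a counter of value $t$ by $2^{-t}$, and the current instruction by a rational number in $[0,1]$. One step of the machine is then an affine map on each of finitely many disjoint closed boxes, since the test for zero distinguishes $\{1\}$ from $[0,1/2]$.

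Run the machine in parallel with the generator of $\log2$. Keep a coordinate $\theta_l$ that starts at $1/8$ and is halved at each step until the machine halts. The first two coordinates of $\omega_l$ are the endpoints of $3/4+\theta_l[0,1]$ before halting, and of $3/4+\theta_l[S_l,S_l+2^{-l}]$ afterwards. This is a rational generator of
\[
\alpha=\begin{cases}3/4+2^{-t-3}\log2&\text{if the machine halts after $t$ steps,}\\ 3/4&\text{if it never halts.}\end{cases}
\]
In both cases $\alpha\in[3/4,7/8]$. So we can take $a=5/8$, $\zeta=1/800$, and $\beta_0=\omega_l[1]$ for any $l$ with $2^{-l}\le\mu$. The constants that determine $M$ in Lemma \ref{apriori} are explicit. The game of Theorem \ref{main} and its prior are therefore computable from the machine. Its exponent is $3/4$ if the machine does not halt, and is irrational otherwise. $\hfill\Box$

\subsection{Remarks on the construction}

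\begin{itemize}
\item[i)] Since $\delta_n\to0$, the necessity argument of \cite{Perchet} shows that our games satisfy Perchet's condition, so the orthant is approachable in the usual sense. However, Theorem \ref{main} concerns $d_C(\E\overline\rho_n)$. It does not give the rate of $\E\,d_C(\overline\rho_n)$, which is $O(n^{-1/3})$ for every approachable polytope by Kwon \& Perchet \cite{KP}.
\item[ii)] The games have many states and actions, and we do not estimate the factor $n^{o(1)}$.
\item[iii)] Games with integer payoffs have only countably many exponents at rational priors, so real payoffs cannot be avoided in the first part of Theorem \ref{main}. With the constant generator, they enter only through the test $\omega=(\alpha,\alpha)$.
\end{itemize}

\section{Repeated games with incomplete information on one side}

Consider now any finite zero-sum repeated game with incomplete information on one side, with real payoffs and arbitrary signals. Aumann \& Maschler \cite{AM} proved that $v_n(p)$ converges to $\Cav(u)(p)$, where $u$ is the value of the non-revealing game. The error term is $v_n(p)-\Cav(u)(p)$. We use the following known facts.
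\begin{itemize}
\item Under full monitoring the error term is $O(n^{-1/2})$ \cite{AM}. There are games in which its order is $n^{-1/2}$, and games in which its order is $1/n$ \cite{Zamir1}.
\item With signals it is at most $n^{-1/3}$ up to a logarithmic factor \cite{Mertens}. There is a game in which it is at least a constant times $n^{-1/3}$ \cite{Zamir2}.
\end{itemize}

\begin{corollary}\label{spectrum}
A number $\alpha\in[0,1]$ is the exponent of the error term of some finite game with real payoffs, at some prior:
\begin{itemize}
\item[i)] under full monitoring, if and only if $\alpha\in[1/2,1]$;
\item[ii)] with signals, if and only if $\alpha\in[1/3,1]$.
\end{itemize}
\end{corollary}
\textbf{Proof.} The upper bounds above show that the conditions are necessary, and the examples above give the exponents $1/3$, $1/2$ and $1$. For any other $\alpha$ in these intervals, take the game and the prior of Theorem \ref{main}. Since $v_n(p)\to0$, we have $\Cav(u)(p)=0$, and the error term is $v_n(p)=n^{-\alpha+o(1)}$. $\hfill\Box$

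\medskip

By Proposition \ref{undec}, there are for instance finite games with integer payoffs and full monitoring whose error terms are $n^{-1/\sqrt2+o(1)}$ and $n^{-\log2+o(1)}$. There is also one with costly observation whose error term is $n^{-1/e+o(1)}$.

\end{document}
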